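\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\prob}[1]{\mathrm{prob}\{#1\}}
\newcommand{\E}[1]{\mathbb{E}\{#1\}}

\begin{document}
\title{Finite sample guarantees for quantile estimation:\\ A short proof by a change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An anomaly detector can be tuned to a prescribed false alarm rate by using an order statistic of its nominal outputs as the threshold. Umsonst, Ruths, and Sandberg gave closed-form, distribution-free sample sizes for this task. Their main guarantee is derived from an asymptotic expansion of beta quantiles. We prove it instead with one change of variables, the tangent line inequality for a concave function, and Taylor's theorem. The proof holds for every admissible sample size $N$ and makes explicit a remainder of order $N^{-3/2}$, which the original proof neglects. A counterexample shows that the guarantee is false without a remainder, and one extra term in the sample size formula removes the need for it. We also give a short self-contained proof of their variance-based guarantee.
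\end{abstract}

\section{Introduction}
Operators stop trusting an anomaly detector that raises too many false alarms. The distribution of the detector output is rarely known, so the alarm threshold is often estimated from data recorded in nominal operation. One then needs to know how much data keeps the false alarm rate close to its target.

Umsonst \emph{et al.} \cite{URS} answer this question with two theorems, in addition to restating an earlier bound. Their Theorem~1 rests on the Vysochanskij-Petunin inequality \cite{VP}. Their Theorem~2 gives the smallest sample sizes in their comparison and is used in their experiment, so we regard it as the main result. It rests on Thulin's asymptotic expansion of the Clopper-Pearson confidence limits \cite{Thulin}. In both cases the analytic work is done by the cited result. Moreover, the expansion holds only up to $\mathcal{O}(N^{-3/2})$. This proviso appears in \cite[Lemma~2]{URS}, but not in the theorem deduced from it.

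This work makes two contributions. First, we prove both theorems by elementary calculus. For the main theorem, we pass to a coordinate in which the negative log-density of the beta distribution has its smallest curvature at the mode. A comparison with a Gaussian distribution is then immediate, and no expansion of a distribution function or of a normalizing constant is needed. Second, we clarify the role of the proviso. \emph{Without it, Theorem~2 of \cite{URS} is false} (Section~\ref{sec:examples}). We prove the theorem for all parameters with an explicit $\mathcal{O}(N^{-3/2})$ remainder, and with no remainder after a small increase of the sample size. We also show that the literal statement holds once the tolerance is small enough.

Several ingredients come from earlier work. The change of variables is the beta analogue of the Wilson-Hilferty cube root \cite{WH} and was used by Anscombe \cite{Anscombe} to make binomial likelihoods approximately Gaussian. Marsaglia and Tsang \cite{MT} use a Gaussian envelope for the cube root of a gamma variable, which is the model for our Lemma~\ref{lem:beta}. The point at which we center is Kerman's approximate median \cite{Kerman}. The step from a monotone density ratio to a tail bound is that of Henzi and D\"umbgen \cite[Sec.~4]{HD}, who apply it in the original coordinate and therefore obtain the worst-case variance over all quantile levels. Non-asymptotic Gaussian bounds with the correct variance are due to Alfers and Dinges \cite{AD}, with a shorter proof by Serov and Zubkov \cite{SZ}. We compare with these in Section~\ref{sec:discussion}. For the Vysochanskij-Petunin inequality, Pukelsheim \cite{Pukelsheim} gives an elementary proof through Gauss's inequality, and Grechuk and Zabarankin \cite{GZ} give sharp refinements.

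\textit{Notation:} The $m$th smallest of $y_1,\ldots,y_N$ is $y_{(m)}$. We write $\prob{\cdot}$ and $\E{\cdot}$ for probability and expectation. The standard Gaussian density is $\varphi$, and $G(t)=2\int_t^\infty\varphi(s)\,ds$. For $\rho\in(0,1)$, the number $z=z_{\rho/2}>0$ is defined by $G(z)=\rho$.

\section{Problem formulation}
This section recalls the setting of \cite{URS} and reduces it to a question about one explicit density.

\subsection{Thresholds from samples}
The detector raises an alarm when its output $y_D$ exceeds a threshold.
\begin{assumption}
The nominal outputs $y_{D,1},\ldots,y_{D,N}$ are independent and have a common continuous distribution function $F$, which does not depend on the threshold.
\end{assumption}

A threshold $\tilde J_D$ has false alarm rate $1-F(\tilde J_D)$. The target rate is $1-\gamma$, where $\gamma=n_1/n_2\in(0,1)$ is in lowest terms. Throughout, $v=\gamma(1-\gamma)$.
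\begin{problem}\label{prob:main}
Given $\epsilon,\rho\in(0,1)$, find $N$ and an order statistic $\tilde J_D=y_{D,(m)}$ such that
\[
\prob{|F(\tilde J_D)-\gamma|\le\epsilon}\ge1-\rho .
\]
\end{problem}

\subsection{The distribution of the false alarm rate}
\begin{lemma}\label{lem:density}
For $1\le m\le N$, the variable $X=F(y_{D,(m)})$ has the density
\[
f_{N,m}(x)=m\binom Nm x^{m-1}(1-x)^{N-m},\qquad 0\le x\le1 .
\]
\end{lemma}
\begin{IEEEproof}
The variables $F(y_{D,i})$ are independent and uniform on $[0,1]$, and $X$ is the $m$th smallest of them. Hence
\begin{equation}\label{eq:binomial}
\prob{X\le x}=\sum_{j=m}^N\binom Nj x^j(1-x)^{N-j},
\end{equation}
and the derivative of this sum telescopes to $f_{N,m}(x)$.
\end{IEEEproof}

\section{Finite sample guarantees}
We prove the two guarantees in the order of \cite{URS} and with the same theorem numbers. Section~\ref{sec:beta} contains the main result and can be read without Section~\ref{sec:variance}.

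\subsection{Finite guarantees from the variance}\label{sec:variance}
The next lemma is the Vysochanskij-Petunin inequality for bounded densities. The two alternatives in it are classical \cite{VP,Pukelsheim}. We obtain both from the single estimate \eqref{eq:convex}.

\begin{lemma}\label{lem:vp}
Let $Y$ have a bounded density $f$ that is nondecreasing on $(-\infty,\mu]$ and nonincreasing on $[\mu,\infty)$. With $\alpha=\prob{|Y|>1}$,
\[
4\,\E{Y^2}\ge\min(1+3\alpha,\;9\alpha).
\]
\end{lemma}
\begin{IEEEproof}
By symmetry, assume $\mu\ge0$. Let $h(t)=f(t)+f(-t)$ and $I=\int_0^1t^2h(t)\,dt$. Suppose that $a\in[0,\frac12]$ and $L\ge0$ satisfy $h\le2L$ on $(0,a)$ and $h\ge L$ on $(a,1)$. Then
\begin{equation}\label{eq:convex}
I-a^2(1-\alpha)=\int_0^1(t^2-a^2)h(t)\,dt\ge L\int_{-a}^1(t^2-a^2)\,dt=\frac L3(1-3a^2-2a^3)\ge\frac L3(1-4a^2).
\end{equation}
Thus $I$ is at least the average of $(1-\alpha)/4$ and $L/3$ with weights $4a^2$ and $1-4a^2$.

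If $\mu>1$ or $f(\frac12)<f(1)$, then $f\le f(\frac12)$ on $(-\infty,\frac12]$ and $f\ge f(\frac12)$ on $[\frac12,1]$. We take $a=\frac12$ and $L=f(\frac12)$. Otherwise, we take $a=\inf\{t\ge0:f(t)\ge f(1)\}\le\frac12$ and $L=h(1)$. This choice is admissible, because $f<f(1)$ on $(-a,a)$, while $f(t)\ge f(1)$ and $f(-t)\ge f(-1)$ for $a<t<1$. In this case we also have $h\le L$ on $(1,\infty)$, since $0\le\mu\le1$.

If $I\ge(1-\alpha)/4$, then $\E{Y^2}\ge I+\alpha\ge(1+3\alpha)/4$. If not, we are in the second case and $I\ge L/3$, so
\[
\E{Y^2}-\tfrac94\alpha=I+\int_1^\infty(t^2-\tfrac94)h(t)\,dt\ge\frac L3+L\int_1^{3/2}(t^2-\tfrac94)\,dt=0 .
\]
\end{IEEEproof}

\begin{theorem}[Theorem 1 in \cite{URS}]\label{thm:vp}
Let $6\rho\le1$ and $4v>9\rho\epsilon^2$. Then Problem~\ref{prob:main} is solved by $\tilde J_D=y_{D,(\lfloor N\gamma\rfloor+1)}$ and $N=kn_2-1$, where
\[
k=\left\lceil\frac1{n_2}\left(\frac{4v}{9\rho\epsilon^2}-1\right)\right\rceil .
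\]
\end{theorem}
\begin{IEEEproof}
Here $k\ge1$ and $m=kn_1=(N+1)\gamma$. The identity $xf_{N,m}(x)=\frac m{N+1}f_{N+1,m+1}(x)$ gives $\E X=\gamma$ and $\E{X^2}=\gamma\frac{m+1}{N+2}$. So $Y=(X-\gamma)/\epsilon$ satisfies
\[
4\,\E{Y^2}=\frac{4v}{(N+2)\epsilon^2}\le9\rho .
\]
The density $f_{N,m}$ is bounded and log-concave, so Lemma~\ref{lem:vp} applies. It gives $\alpha\le\max(3\rho-\frac13,\rho)=\rho$.
\end{IEEEproof}

\subsection{Finite guarantees from a Gaussian comparison}\label{sec:beta}
For $1\le m\le N$, define
\[
\nu=N+\frac13,\qquad p=\frac{m-\frac13}{\nu},\qquad\sigma=\sqrt{\frac{p(1-p)}\nu},\qquad
Q(s)=p+\sigma s+\frac{1-2p}{3\nu}s^2+\frac{s^3}{27\nu^2\sigma}.
\]
The cubic $Q$ turns a Gaussian interval into an interval for $X$ with at least the same probability.

\begin{lemma}\label{lem:beta}
For every $t>0$,
\[
\prob{X<Q(-t)}\le G(t)\,\prob{X<p},\qquad\prob{X>Q(t)}\le G(t)\,\prob{X>p}.
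\]
In particular, $\prob{Q(-z)\le X\le Q(z)}\ge1-\rho$.
\end{lemma}
\begin{IEEEproof}
On $(0,1)$, let
\[
g(x)=\left(\frac{x(1-x)}{p(1-p)}\right)^{1/3},\qquad s(x)=\int_p^x\frac{du}{\sigma g(u)^2}.
\]
The function $g$ is concave and $g(p)=1$. The inverse $x=x(s)$ satisfies $x(0)=p$ and $x'=\sigma g(x)^2$. By Lemma~\ref{lem:density}, the density $\psi$ of $S=s(X)$ is proportional to $x^{\nu p}(1-x)^{\nu(1-p)}$ on the range of $s$, and it is zero elsewhere. On that range put $V=-\ln\psi$. Since $x(1-x)=\nu\sigma^2g(x)^3$,
\[
V'(s)=\frac{\nu(x-p)}{x(1-x)}\,\sigma g(x)^2=\frac{x-p}{\sigma g(x)} .
\]
A concave function lies below its tangents, so one more differentiation gives
\begin{equation}\label{eq:tangent}
V''(s)=g(x)+(p-x)g'(x)\ge g(p)=1 .
\end{equation}
As $V'(0)=0$, the ratio $\psi/\varphi$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. With $\lambda=\psi(t)/\varphi(t)$, we get $\prob{S>t}\le\lambda G(t)/2$ and $\prob{0<S\le t}\ge\lambda(1-G(t))/2$. Eliminating $\lambda$, and arguing in the same way on the left, yields
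\begin{equation}\label{eq:tails}
\prob{S>t}\le G(t)\,\prob{S>0},\qquad\prob{S<-t}\le G(t)\,\prob{S<0}.
\end{equation}

It remains to return to $X$. From $\frac{d}{ds}g(x)=\frac{1-2x}{3\nu\sigma}$ we obtain
\[
x''=\frac{2(1-2x)g(x)}{3\nu},\qquad x'''=\frac{2(1-2x)^2}{9\nu^2\sigma}-\frac{4\sigma g(x)^3}{3\nu}\le\frac2{9\nu^2\sigma}=Q''' .
\]
The functions $x$ and $Q$ agree to second order at $0$, and $x$ is increasing. By Taylor's theorem, $x(s)$ therefore lies between $p$ and $Q(s)$. Also $Q$ is increasing, because $Q'(s)=\sigma(1+2(1-2p)u+u^2)>0$ with $u=s/(3\nu\sigma)$. Hence $X>Q(t)$ implies $S>t$, and $X<Q(-t)$ implies $S<-t$. Since $S$ has the sign of $X-p$, the lemma follows from \eqref{eq:tails}.
\end{IEEEproof}

To state the main theorem, define for $c\ge0$
\begin{equation}\label{eq:k}
k(c)=\left\lceil\frac1{n_2}\left(A+\sqrt{A^2+B+c}\right)^2\right\rceil,\qquad
A=\frac{z\sqrt v}{2\epsilon},\qquad B=\frac{(2\gamma-1)z^2+1+\gamma}{3\epsilon}.
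\end{equation}
The integer $k(0)$ is exactly the one in \cite[Theorem~2]{URS}. With $\tau=\sqrt{v/N}$, we also set
\[
\epsilon_N(t)=\tau t+\frac{(2\gamma-1)t^2+1+\gamma}{3N},\qquad r_N(t)=\frac{t^3+9t}{27\sqrt v\,N^{3/2}} .
\]

\begin{theorem}[Theorem 2 in \cite{URS}, with explicit remainder]\label{thm:main}
Let $\gamma\in[\frac12,1)$, let $\epsilon,\rho\in(0,1)$, and let $\tilde J_D=y_{D,(N\gamma)}$.
\begin{itemize}
\item[(i)] If $N=k(0)n_2$, then $\prob{|F(\tilde J_D)-\gamma|\le\epsilon+r_N(z)}\ge1-\rho$.
\item[(ii)] If $N=k(c_*)n_2$ with $c_*=\frac{z^2+9}{27v}$, then $\prob{|F(\tilde J_D)-\gamma|\le\epsilon}\ge1-\rho$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
We use Lemma~\ref{lem:beta} with $m=N\gamma$ and replace $(\nu,p,\sigma)$ by $(N,\gamma,\tau)$. Let $d=\gamma-p=\frac{1+\gamma}{3\nu}$. Then
\[
\sigma^2\le\frac{\gamma(1-\gamma+d)}N\le\tau^2+\frac2{3N^2}\le\left(\tau+\frac1{3N^2\tau}\right)^2 .
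\]
Since $m\ge1$ and $N\le2m$, we also have
\[
(\nu^2\sigma)^2=\nu\left(m(N-m)+m-\tfrac N3-\tfrac29\right)\ge Nm(N-m)=(N^2\tau)^2 .
\]
Together these give $\sigma t+t^3/(27\nu^2\sigma)\le\tau t+r_N(t)$ for $t>0$. Using $2p-1\le2\gamma-1$ and $1-2p\le2d$, we find
\[
\gamma-Q(-t)\le\epsilon_N(t)+r_N(t),\qquad Q(t)-\gamma\le\tau t+r_N(t)-d\left(1-\frac{2t^2}{3\nu}\right).
\]
If $t^2\le N$, the last term can be dropped. If $t^2>N$, then $X-\gamma\le1-\gamma\le\sqrt v\le\tau t$ holds surely. In both cases,
\begin{equation}\label{eq:onesided}
\begin{aligned}
\prob{\gamma-X>\epsilon_N(t)+r_N(t)}&\le G(t)\,\prob{X<p},\\
\prob{X-\gamma>\tau t+r_N(t)}&\le G(t)\,\prob{X>p}.
\end{aligned}
\end{equation}
Adding these at $t=z$ shows that $|X-\gamma|\le\epsilon_N(z)+r_N(z)$ with probability at least $1-\rho$.

Finally, $N=k(c)n_2$ satisfies $N\ge2A\sqrt N+B+c$, which is the same as $\epsilon_N(z)+c\epsilon/N\le\epsilon$. For $c=0$ this proves (i). For $c=c_*$ it proves (ii), because $r_N(z)=c_*\tau z/N\le c_*\epsilon/N$.
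\end{IEEEproof}

For $\gamma<\frac12$, one applies the theorem to $-y_D$ and $1-\gamma$. The resulting threshold is $y_{D,(N\gamma+1)}$.

\subsection{Discussion and comparison of the proofs}\label{sec:discussion}
The argument in \cite{URS} yields part (i) with an unspecified $\mathcal O(N^{-3/2})$ term in place of $r_N(z)$. Here the tangent line inequality \eqref{eq:tangent} takes over the role of the quantile expansion, and the constant comes with it. Part (ii) solves Problem~\ref{prob:main} exactly. The square in \eqref{eq:k} has derivative at most $2$ with respect to $c$, so before rounding the price is at most $2c_*$ samples, whatever the value of $\epsilon$.

The bounds in \cite{AD,SZ} offer another non-asymptotic route. They are stated in terms of the relative entropy, which must still be inverted to get a sample size. Their lower tail bound for $X$ is also centered at $\gamma-\frac1N$, so direct inversion gives $\frac1N$ where $\epsilon_N$ has the smaller term $\frac{1+\gamma}{3N}$. In our proof this term is just the bound on $\gamma-p$.

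Only the lower deviation in \eqref{eq:onesided} needs the $1/N$ term of $\epsilon_N$. The slack on the upper side eventually pays for the remainder, and the literal statement in \cite{URS} is recovered.

\begin{proposition}\label{prop:literal}
Fix $\gamma\in[\frac12,1)$ and $\rho\in(0,1)$. For all sufficiently small $\epsilon$, Problem~\ref{prob:main} is solved by $N=k(0)n_2$ and $\tilde J_D=y_{D,(N\gamma)}$.
\end{proposition}
\begin{IEEEproof}
We have $N\to\infty$ as $\epsilon\to0$. Let $\eta=N^{-3/4}$, so that $\tau\eta$ has order $N^{-5/4}$. For large $N$,
\begin{align*}
\epsilon_N(z-\eta)+r_N(z-\eta)&\le\epsilon_N(z)-\tau\eta+r_N(z)\le\epsilon,\\
\tau(z+2\eta)+r_N(z+2\eta)&\le\tau z+\tfrac1{2N}\le\epsilon_N(z)\le\epsilon .
\end{align*}
Since $0<m-Np<1$ and $p\to\gamma$, the central limit theorem applied to \eqref{eq:binomial} gives $\omega:=\prob{X>p}\to\frac12$. By \eqref{eq:onesided},
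\[
\prob{|X-\gamma|>\epsilon}\le(1-\omega)G(z-\eta)+\omega G(z+2\eta)=\rho-2(3\omega-1)\varphi(z)\eta+\mathcal O(\eta^2),
\]
which is less than $\rho$ for large $N$.
\end{IEEEproof}

\section{Numerical examples}\label{sec:examples}
We first show that the remainder cannot be omitted in general, and then evaluate the cost of removing it.

\subsection{Failure of the guarantee without a remainder}
Take $\gamma=0.99$, $\epsilon=0.075$, and $\rho=0.001$. Then $z<3.291$ and $\epsilon_{100}(z)<0.0748<\epsilon$. Hence $k(0)=1$, $N=100$, and $m=99$. By \eqref{eq:binomial},
\[
\prob{X<\gamma-\epsilon}=0.915^{99}\,(0.915+100\cdot0.085)>0.0014>\rho .
\]
So the sample size of \cite[Theorem~2]{URS} does not solve Problem~\ref{prob:main} for these parameters.

The restriction $\epsilon\le\min(\gamma,1-\gamma)$ suggested in \cite{URS} does not prevent such failures. Take $\gamma=0.99$ and $\epsilon=0.01$, and let $\rho\to0$. By \eqref{eq:k}, $N\to\infty$ and $z/\sqrt N$ tends to the positive root $w$ of $w\sqrt v+(2\gamma-1)w^2/3=\epsilon$. This root exceeds $0.0795$, so eventually $\rho\le e^{-z^2/2}\le e^{-0.00316N}$. On the other hand, $\binom Nm\gamma^m(1-\gamma)^{N-m}$ is the largest of $N+1$ binomial probabilities. The term $j=m$ of \eqref{eq:binomial} thus gives
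\[
\prob{X<0.98}\ge\frac1{N+1}\left(\frac{98}{99}\right)^{0.99N}2^{0.01N}\ge\frac{e^{-0.00312N}}{N+1},
\]
which exceeds $\rho$ once $\rho$ is small enough.

\subsection{Evaluation of the sample sizes}
The simulations in \cite{URS} use $\gamma=0.95$, $\epsilon=0.01$, and $\rho=0.05$. Theorem~\ref{thm:main}(i) then gives $N=2180$ with $r_N(z)<4.3\cdot10^{-5}$. Theorem~\ref{thm:main}(ii) gives $N=2200$ with no remainder, while Theorem~\ref{thm:vp} requires $N=4239$.

\section{Conclusion}
We gave self-contained proofs of the two sample size theorems in \cite{URS}: the first as stated, and the second with the remainder that its statement needs. The main theorem follows from the concavity of $(x(1-x))^{1/3}$ and one Taylor estimate. Its sample size formula is valid as it stands for small tolerances, and one additional term makes it valid for all parameters. We have not determined the exact set of parameters for which that term can be omitted.

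\end{document}
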